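# Limits of parallel-in-time preconditioners built from shifted solves for time-varying coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonalization-based parallel-in-time methods reduce $y'=K(t)y$ to rounds of independent shifted linear solves. We study the worst-case number of rounds on $[0,1]$ when every solve uses a linear combination of the identity and the matrices $K(t)$, and a round may contain any number of solves. For skew-symmetric $K(t)$ with Lipschitz constant $\Lambda$, fixed accuracy takes $\Theta(\sqrt\Lambda)$ rounds, and we also find the sharp dependence on the accuracy. Smoothness in time does not help. Fix a nonconstant $f\in C^2$ with $|f|\le1$, and let $K(t)=K_0+f(t)K_1$ with skew-symmetric $K_0,K_1$ of norm at most $\Lambda$. As $\Lambda\to\infty$, the number of rounds is $\sqrt\Lambda\int_0^1\sqrt{|f'|}\,dt$ up to absolute constants. Thus the nearest Kronecker product preconditioner of Liu and Wu, which handles one Kronecker term well, cannot be robust for all wave problems with two terms, and neither can any other method in this model. For symmetric negative semidefinite Lipschitz $K(t)$ of unrestricted contrast, the number of rounds is $\Lambda^{1/3}$ up to a logarithmic factor. The hard matrices are explicit and sparse, and they depend on $\Lambda$.

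## 1. Introduction

An all-at-once discretization of

$$y'(t)=K(t)y(t),\qquad y(0)=y_0\in\mathbb C^n,\qquad t\in[0,1],\tag{1.1}$$

couples the unknowns at all time points in one linear system. If $K$ is constant, this system can be preconditioned by diagonalizing a matrix in time, which leaves independent shifted systems in space. If $K$ varies, it must first be approximated. Gander and Halpern [10] used its time average $\overline K$. In their work on the Sinc-Nyström method, Liu and Wu [14] proposed the nearest Kronecker product approximation (NKPA) $K(t)\approx\widehat d(t)\overline K$. It reduced about seventy GMRES iterations to at most five for a heat equation with $K(t)=\kappa(t)\Delta_{h_x}$. They left its analysis open, and their wave example has a constant coefficient.

In that heat example the NKPA is exact. This raises the question of what happens when a second Kronecker term is present, and whether any preconditioner can then be robust for waves. We answer it for all methods that access $K$ through products and shifted solves with linear combinations of its values. The cost is the number of sequential *rounds*, each containing any number of such operations. For a fixed relative accuracy $\varepsilon\le\frac12$ and large parameters, the worst-case costs are as follows.

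| Problem class | Number of rounds | Where |
|---|---|---|
| $K(t)=\kappa(t)\overline K$ | $1$ | Section 2.2 |
| $K=K^{\mathsf T}\preceq0$, Lipschitz constant $\Lambda$ | between $c\Lambda^{1/3}$ and $C\Lambda^{1/3}\ln^{2/3}\Lambda$ | Theorem 3.3 |
| $K=-K^{\mathsf T}$, Lipschitz constant $\Lambda$ | $\Theta(\sqrt\Lambda)$ | Theorem 3.5 |
| $K_0+f(t)K_1$, with $K_i$ skew-symmetric of norm at most $\Lambda$, and a fixed nonconstant $f\in C^2$, $\lvert f\rvert\le1$ | between $\frac14-o(1)$ and $3+o(1)$ times $\sqrt\Lambda\int_0^1\sqrt{\lvert f'\rvert}\,dt$ | Theorem 3.8 |
| $y''+L(t)y=0$, with $0\prec L\preceq\Omega^2I$ and $-L\preceq L'\preceq L$ | $\Theta(\sqrt\Omega)$ | Theorem 4.2 |

The main result is the fourth row. It shows that a coefficient which is affine in time is already as hard as a general Lipschitz one. It also shows that freezing the coefficient on windows of length about $(\Lambda|f'|)^{-1/2}$ is optimal. For a discretized wave equation $\Omega$ is of order $h_x^{-1}$, so the last row gives $h_x^{-1/2}$ rounds. This lies between the single round for constant coefficients and the $h_x^{-1}$ steps of explicit time stepping.

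The lower bounds rest on one mechanism. We build a row of cells in which the transmission cancels exactly for every linear combination of the $K(t)$, so a round crosses at most one cell. The true solution meets the coefficients in a definite order, which breaks the cancellation, and it crosses all the cells. The hard coefficients vary in space on a scale that shrinks as $\Lambda$ grows. We claim no lower bound for a fixed smooth PDE, or for methods that use other operators, such as coarse spatial grids.

Diagonalization in time goes back to Maday and Rønquist [16]; see the survey [12]. Mesh-independent rates are known for constant coefficients [11], and Neumüller and Smears [18] obtained robust time-parallel solvers for spectrally equivalent parabolic coefficients. For a frozen Jacobian, Čaklović [4] estimated the convergence factor in terms of the window length times the freezing error (see also [13]). Southworth [20] gave necessary conditions for the convergence of parareal and MGRIT. These results concern particular algorithms. Lower bounds against all algorithms are known in Hamiltonian simulation [3, 6], with matching query bounds in the time-dependent case [5]. Their hard instances include constant Hamiltonians, which cost one round here. We know of no earlier lower bound for (1.1) that grows with the stiffness when arbitrary frozen solves are available.

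Several ingredients are borrowed. Confinement by interference is the Aharonov–Bohm cage of [21], and time modulation is used to break reciprocity in [8]. Transport by a rotating dissipation is a Zeno effect [1]. Our upper bounds combine the Dyson expansion (as in [15]), Peaceman–Rachford splitting [19, 2] and pipelining [7].

Section 2 defines the model. Section 3 proves the bounds for first-order systems, Section 4 applies them to three examples, and Section 5 concludes.

## 2. The all-at-once system and rounds of spatial solves

Throughout, $K(t)$ is real and continuous, and $y_0\ne0$. Norms are Euclidean unless stated otherwise, and $\preceq$ is the order of symmetric matrices. We write $a\asymp b$ if $a/b$ lies between two positive constants.

### 2.1. The Kronecker preconditioners

The Sinc-Nyström method with $m$ time points leads to

$$\mathcal A\mathbf y:=\big(I-(I^{(-1)}D\otimes I_n)\mathbb K\big)\mathbf y=e_m\otimes y_0 .\tag{2.1}$$

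Here $I^{(-1)}$ is the Sinc integration matrix, $D$ is a diagonal matrix of weights, and $e_m$ is the vector of ones. The block diagonal matrix $\mathbb K$ holds the values of $K$ at the time points. All preconditioners in [14] have the form

$$\mathcal P=I-Q\otimes\overline K,\qquad Q\in\mathbb C^{m\times m},\tag{2.2}$$

where $\overline K$ is the mean of these values. The NKPA takes $Q=(I^{(-1)}-\frac\omega2e_me_m^{\mathsf T})D\widehat D$, where the diagonal matrix $\widehat D$ minimizes $\|\mathbb K-\widehat D\otimes\overline K\|_F$.

### 2.2. Rounds

Let $\mathcal B$ be the complex linear span of $\{K(t):0\le t\le1\}$. Put $W_0=\operatorname{span}\{y_0\}$ and

$$W_{r+1}=\operatorname{span}\{(zI-B)^{-1}v:\ v\in W_r,\ B\in\mathcal B,\ z\notin\sigma(B)\}.$$

Thus $W_r$ contains everything that can be formed by $r$ rounds of shifted solves and arbitrary linear combinations. The Cayley–Hamilton theorem and Cauchy's integral formula give

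$$W_{r+1}=\operatorname{span}\{B^dv:\ v\in W_r,\ B\in\mathcal B,\ d\ge0\}.\tag{2.3}$$

So a product with $B$ costs one round, and so does an exponential of $B$, as used in ParaExp [9]. Since $\mathcal P^{-1}$ is a polynomial in $Q\otimes\overline K$, both $\mathcal A$ and $\mathcal P^{-1}$ map $\mathbb C^m\otimes W_r$ into $\mathbb C^m\otimes W_{r+1}$. Define

$$\operatorname{err}_r=\max_{0\le t\le1}\frac{\operatorname{dist}(y(t),W_r)}{\|y_0\|}.$$

For a class of problems, $R(\varepsilon)$ is the least $r$ such that $\operatorname{err}_r\le\varepsilon$ for every problem in the class, in every dimension. If $K(t)=\kappa(t)\overline K$, then $y(t)=\exp(\int_0^t\kappa(s)\,ds\,\overline K)y_0\in W_1$.

Our lower bounds hold already at $t=1$. Our upper bounds come from explicit iterations in which constant-coefficient problems are solved exactly. Example 3 gives a fully discrete version for the skew-symmetric case.

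### 2.3. Confinement

We say that coordinate subspaces $E_0\subset\dots\subset E_N$ *confine* $K$ if

$$B^dE_{j-1}\subset E_j\qquad(B\in\mathcal B,\ d\ge0,\ 1\le j\le N).$$

If also $y_0\in E_0$, then (2.3) gives $W_r\subset E_r$ for $r\le N$. We verify confinement with the following lemma.

**Lemma 2.1.** *Split the coordinates into three groups, and write $B=(B_{ik})_{i,k=1}^3$. If $B_{31}=0$ and $B_{32}B_{22}^dB_{21}=0$ for all $d\ge0$, then $(B^d)_{31}=0$ for all $d\ge0$.*

*Proof.* The vectors $(v_1,v_2,0)$ with $v_2\in\sum_d\operatorname{range}(B_{22}^dB_{21})$ form a $B$-invariant subspace. It contains every vector $(v_1,0,0)$. ∎

The restriction to linear combinations is not essential. Consider a deterministic algorithm that knows the initial value and may request solves or products on *arbitrary* vectors, specifying $B$ as a finite combination of values of $K$. The resisting oracle argument of Nemirovski and Yudin [17] applies to it.

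**Proposition 2.2.** *Let $E_0\subset\dots\subset E_N$ confine $K$, let $y_0\in E_0$, and let $r\le N$. Suppose such an algorithm makes at most $w$ requests in each of $r$ rounds. There is a real matrix $U$ with orthonormal columns such that, on the problem with data $UK(t)U^{\mathsf T}$ and $Uy_0$, its error at $t=1$ is at least $\operatorname{dist}(y(1),E_r)$.*

*Proof.* Let $U$ have $n+2rw+2$ rows, and first fix its columns belonging to $E_0$. After the requests of round $j$, fix the new columns belonging to $E_j$. Choose them, and all later columns, orthogonal to the real and imaginary parts of all vectors submitted so far.

A vector $v$ submitted in round $j$ then satisfies $U^{\mathsf T}v\in E_{j-1}$. By confinement, the answers

$$UBU^{\mathsf T}v,\qquad U(zI-B)^{-1}U^{\mathsf T}v+z^{-1}(v-UU^{\mathsf T}v)$$

depend only on columns already fixed. After round $r$, choose the remaining columns orthogonal also to the real and imaginary parts of the output $\widehat y$. Then $U^{\mathsf T}\widehat y\in E_r$, and $\|\widehat y-Uy(1)\|\ge\|U^{\mathsf T}\widehat y-y(1)\|$. ∎

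The classes in Theorems 3.3, 3.5 and 3.8 are closed under $K\mapsto UKU^{\mathsf T}$, so their lower bounds hold for these algorithms too.

## 3. The preconditioners and the complexity analysis

### 3.1. A confined chain

The first construction turns a $2\times2$ problem into a hard problem of dimension $3N+1$.

**Lemma 3.1.** *Let $\tau=1/(2N)$, and let $G:[0,\tau]\to\mathbb R^{2\times2}$ be $\Lambda$-Lipschitz with $G(0)=G(\tau)=0$. Assume that $G$ is always skew-symmetric, or always symmetric negative semidefinite. Let $\varrho$ be the second component of $\zeta(\tau)$, where $\zeta'=G\zeta$ and $\zeta(0)=(1,0)^{\mathsf T}$. Then there are a $\Lambda$-Lipschitz $K$ of the same type as $G$ and an initial value for which $\operatorname{err}_{N-1}\ge\varrho^{2N}$.*

*Proof.* Name the coordinate vectors $a_0$ and $u_j,v_j,a_j$ for $1\le j\le N$. Let $E_j$ be the span of those with index at most $j$, and put $y_0=a_0$. For a $2\times2$ matrix $G$, define two matrices:

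- $X_j[G]$ acts as $G$ on each of the ordered pairs $(a_{j-1},u_j)$ and $(a_j,v_j)$;
- $Y_j[G]$ acts as $G$ on each of the ordered pairs $(a_j,u_j)$ and $(-a_{j-1},v_j)$.

Both vanish on the other coordinate vectors. Let $\Pi$ exchange the two coordinates of $\mathbb R^2$. For $0\le s\le\tau$, set

$$K((2j-2)\tau+s)=X_j[G(s)],\qquad K((2j-1)\tau+s)=Y_j[\Pi G(s)\Pi].$$

Then $K$ has the required type and Lipschitz constant.

Every $B\in\mathcal B$ equals $\sum_j(X_j[G_j]+Y_j[G_j'])$ for some complex matrices that are all symmetric or all skew-symmetric. Fix $j$, and write $G_j=(g_{ik})$ and $G_j'=(g'_{ik})$. Take the coordinates of $E_{j-1}$ as the first group and $u_j,v_j$ as the second. Then $B_{31}=0$ and $B_{22}=(g_{22}+g_{22}')I$. The only entry of $B_{32}B_{21}$ that can be nonzero leads from $a_{j-1}$ to $a_j$. It equals

$$g'_{12}g_{21}-g_{12}g'_{21}=0 .$$

By Lemma 2.1 the $E_j$ confine $K$, so $W_{N-1}\perp a_N$.

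At time $(2j-2)\tau$ the solution lies in $E_{j-1}$. Let $c$ be its coefficient of $a_{j-1}$. The next interval of length $\tau$ gives $u_j$ the coefficient $\varrho c$ and leaves that of $a_j$ at zero. The interval after it gives $a_j$ the coefficient $\varrho^2c$. Hence $a_N^{\mathsf T}y(1)=\varrho^{2N}$. ∎

We apply the lemma with an angle $\theta(s)$ that increases from $0$ to $\vartheta$. Its derivative is the symmetric tent function on $[0,\tau]$ of area $\vartheta$, so that

$$0\le\theta'\le4N\vartheta,\qquad|\theta''|\le16N^2\vartheta .\tag{3.1}$$

### 3.2. The case $\sigma(K)\subset\mathbb R$

Let $K(t)$ be symmetric negative semidefinite. Put $A(t)=I-K(t)\succeq I$ and $z=\mathrm e^{-t}y$, so that $z'+Az=0$. We divide $[0,1]$ into $N$ windows and alternate between a piecewise constant evolution and a solve at each time point.

**Lemma 3.2.** *Let $M(t)\in\mathcal B+\mathbb CI$ be real symmetric and constant on each window, with $\kappa^{-1}M\preceq A\preceq M$. Then, for $k\ge0$,*

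$$\operatorname{err}_{N+4k}\le\tfrac{\mathrm e}2\,\kappa^{1/4}\exp(-2k/\sqrt\kappa).$$

*Proof.* Put $P=M/\sqrt\kappa$ and $g^0=0$, and iterate

$$(z^k)'+Pz^k=g^k,\quad z^k(0)=y_0,\qquad g^{k+1}=(P-A)(P+A)^{-1}(2Pz^k-g^k).$$

On window $j$, Duhamel's formula expresses $z^k$ through exponentials of one matrix, applied to $g^k$ and to the last value of $z^k$ on window $j-1$. Forming $g^{k+1}$ takes three further rounds. Induction on $k$ and $j$ therefore gives $g^k(t)\in W_{j+4k-1}$ and $z^k(t)\in W_{j+4k}$ on window $j$.

The pair $z$ and $g=(P-A)z$ is a fixed point. Put $d=z^k-z$ and $\phi^k=g^k-g$, and write $|\phi|_P^2=\int_0^1\phi^*P^{-1}\phi\,dt$. Since $d'+Pd=\phi^k$ and $d(0)=0$,

$$|2Pd-\phi^k|_P^2=|Pd-d'|_P^2=|\phi^k|_P^2-2\|d(1)\|^2.$$

The same identity on $[0,t]$ gives $2\|d(t)\|^2\le|\phi^k|_P^2$.

The spectrum of $X=P^{-1/2}AP^{-1/2}$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Also,

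$$P^{-1/2}(P-A)(P+A)^{-1}P^{1/2}=(I-X)(I+X)^{-1}.$$

Hence $|\phi^{k+1}|_P\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}|\phi^k|_P\le\mathrm e^{-2/\sqrt\kappa}|\phi^k|_P$. Finally, $(I-X)^2\preceq\sqrt\kappa X$ gives

$$|\phi^0|_P^2\le\sqrt\kappa\int_0^1z^*Az\,dt\le\tfrac12\sqrt\kappa\,\|y_0\|^2.$$

These estimates give the stated bound for $y-\mathrm e^tz^k$. ∎

**Theorem 3.3.** *Let $\Lambda\ge1$ and $0<\varepsilon\le\frac12$, and put $\lambda=\ln(\Lambda/\varepsilon)$. For the class of symmetric negative semidefinite $\Lambda$-Lipschitz $K$,*

$$\lfloor\Lambda^{1/3}/7\rfloor\le R(\varepsilon)\le C\big(\Lambda^{1/3}\lambda^{2/3}+\lambda\big),$$

*where $C$ is an absolute constant.*

*Proof.* For the upper bound, use $N$ equal windows. On each one let $M$ be the midpoint value of $A$ plus $\frac\Lambda{2N}I$. Then

$$A\preceq M\preceq A+\tfrac\Lambda NI\preceq(1+\tfrac\Lambda N)A.$$

Lemma 3.2 gives $R(\varepsilon)\le N+C\lambda\sqrt{1+\Lambda/N}$. Take $N=\lceil\Lambda^{1/3}\lambda^{2/3}\rceil$.

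For the lower bound, let $N=\lfloor\Lambda^{1/3}/7\rfloor\ge1$, $\vartheta=\pi/2$ and $\tan\eta=1/(5N)$. Set

$$G=-\frac{\theta'}{\sin\eta\cos\eta}\,\nu\nu^{\mathsf T},\qquad\nu=(-\sin(\theta+\eta),\cos(\theta+\eta))^{\mathsf T}.$$

Substitution shows that $\zeta=\mathrm e^{-\theta\tan\eta}(\cos\theta,\sin\theta)^{\mathsf T}$. Hence $\varrho^{2N}=\mathrm e^{-\pi/5}>\frac12$. By (3.1),

$$\|G'\|\le\big(5N+\tfrac1{5N}\big)(8\pi+4\pi^2)N^2\le(7N)^3\le\Lambda.$$

Lemma 3.1 now gives $\operatorname{err}_{N-1}>\frac12$. ∎

**Remark.** Suppose that $-\kappa^{-1}K_*\preceq-K(t)\preceq-K_*$ for some real symmetric $K_*\in\mathcal B$ and $\kappa\ge1$. Then Lemma 3.2 applies with one window and $M=I-K_*$, and the cost does not depend on $\Lambda$. This agrees with [18]. The cube root arises only when the contrast $\kappa$ is unrestricted.

### 3.3. The case $\sigma(K)\subset\mathrm i\mathbb R$

Divide $[0,1]$ into $N$ windows, and let $\widetilde K$ equal the midpoint value of $K$ on each. Starting from $y^{-1}=0$, iterate

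$$(y^k)'=\widetilde Ky^k+(K-\widetilde K)y^{k-1},\qquad y^k(0)=y_0.\tag{3.2}$$

Successive iterations can run at the same time on different windows. The next lemma holds in any norm, with $\operatorname{err}_r$ measured in that norm.

**Lemma 3.4.** *Let $r\ge1$, $p=\lceil r/4\rceil$ and $N=r+2-2p$. Suppose the forward propagators of $K$ and $\widetilde K$ have norm at most $C_0$, and $\int_0^1\|K-\widetilde K\|\,dt\le\Gamma/(4N)$. If $r^2\ge2\mathrm eC_0\Gamma$, then*

$$\operatorname{err}_r\le C_0\big(2\mathrm eC_0\Gamma/r^2\big)^{r/4}.$$

*Proof.* Let window $j$ start at $t_{j-1}$, and let $B$ be the value of $\widetilde K$ there. On this window,

$$y^k(t)=\mathrm e^{(t-t_{j-1})B}y^k(t_{j-1})+\int_{t_{j-1}}^t\mathrm e^{(t-s)B}(K(s)-B)y^{k-1}(s)\,ds.$$

By induction, $y^k(t)\in W_{j+2k}$ on window $j$. Thus $y^{p-1}(t)\in W_r$ for all $t$. The errors $d^k=y-y^k$ satisfy

$$\|d^k(t)\|\le C_0\int_0^t\|K-\widetilde K\|\,\|d^{k-1}\|\,ds,\qquad\|d^{-1}(t)\|\le C_0\|y_0\|.$$

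Therefore $\|d^{p-1}(t)\|\le C_0\|y_0\|\,(C_0\Gamma/(4N))^p/p!$. Now use $p!\ge(p/\mathrm e)^p$, $p\ge r/4$ and $N\ge r/2$. ∎

**Theorem 3.5.** *For $r\ge1$, the supremum of $\operatorname{err}_r$ over skew-symmetric $\Lambda$-Lipschitz $K$ satisfies*

$$\min\Big\{1,\frac{\Lambda}{8\pi(r+1)^2}\Big\}^{2(r+1)}\le\sup\operatorname{err}_r\le\min\Big\{1,\frac{2\mathrm e\Lambda}{r^2}\Big\}^{r/4}.$$

*Consequently, uniformly for $\Lambda\ge1$ and $0<\varepsilon\le\frac12$,*

$$R(\varepsilon)\asymp\sqrt\Lambda+\frac{\ln(1/\varepsilon)}{\ln\big(\mathrm e+\ln(1/\varepsilon)/\sqrt\Lambda\big)}.$$

*Proof.* The propagators are orthogonal, so $\operatorname{err}_r\le1$. With equal windows, Lemma 3.4 applies with $C_0=1$ and $\Gamma=\Lambda$. This proves the upper bound.

For the lower bound, put $N=r+1$ and $\vartheta=\min\{\pi/2,\Lambda/(16N^2)\}$. Apply Lemma 3.1 to

$$G=\theta'J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

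By (3.1), $G$ is $\Lambda$-Lipschitz. Also $\varrho=\sin\vartheta\ge2\vartheta/\pi$, which gives the bound.

For $s,\lambda>0$, the root $r>s$ of $r\ln(r/s)=\lambda$ satisfies $r\asymp s+\lambda/\ln(\mathrm e+\lambda/s)$. Apply this to both bounds. A constant rotation shows that $R(\varepsilon)\ge1$, so replacing $r+1$ by $r$ costs at most a factor of two. ∎

### 3.4. Two Kronecker terms: the limit of the NKPA technique

The coefficient in Lemma 3.1 has many Kronecker terms and oscillates quickly in time. We now show that two terms suffice, with a time dependence that is prescribed in advance. The idea is to let a travelling pulse act as a clock, so that oscillation in space replaces oscillation in time.

Fix a nonconstant $f\in C^2[0,1]$ with $|f|\le1$. Fix finitely many disjoint closed intervals $I_\nu\subset(0,1)$ and numbers $m_\nu>0$ such that $|f'|\ge m_\nu$ on $I_\nu$. In this subsection $\Lambda$ is large, and constants may depend on these data but not on $\Lambda$.

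**The cells.** Put $h_x=2/\Lambda$, and use the nodes $x_k=kh_x$ in $[-1,2]$. Pack each $I_\nu$ with as many consecutive cells as possible. Their endpoints are nodes, and their length is the least multiple of $h_x$ that is at least $4/\sqrt{m_\nu\Lambda}$. Number all cells from left to right as $[c_j^-,c_j^+]$, with midpoints $c_j$ and lengths $\ell_j\asymp\Lambda^{-1/2}$. Their number is

$$N=\big(\tfrac14+o(1)\big)\sqrt\Lambda\sum_\nu|I_\nu|\sqrt{m_\nu}.\tag{3.3}$$

**The coefficient.** Fix a smooth even function $\psi\ge0$ supported in $(-\frac12,\frac12)$, with $|\psi'|\le1$ and $\int\psi=\frac15$. A scaled and mollified tent function has these properties. Put

$$b_j(x)=-\gamma_j\psi'\Big(\frac{x-c_j}{\ell_j}\Big),\qquad V_j(x,t)=(f(t)-f(c_j))\,b_j(x),\qquad V=\sum_jV_j.$$

Note that $b_j$ is odd about $c_j$. For small $|\theta|$, integration by parts gives

$$\Theta_j(\theta):=\int_0^1V_j(s+\theta,s)\,ds=\gamma_j\ell_j^2\int f'(c_j-\theta+\ell_j\xi)\,\psi(\xi)\,d\xi.\tag{3.4}$$

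Choose $\gamma_j$ so that $\Theta_j(0)=\pi/2$. For a cell in $I_\nu$ we then have

$$|\gamma_j|\le\frac{5\pi}{2m_\nu\ell_j^2}<\frac\Lambda2,\qquad|\Theta_j(\theta)-\tfrac\pi2|\le C\|f''\|_\infty|\theta|.\tag{3.5}$$

**The matrix.** Discretize the two-component hyperbolic system $u_t+u_x=VJu$ by central differences, with zero values outside the grid:

$$u_k'=-\frac{u_{k+1}-u_{k-1}}{2h_x}+V(x_k,t)Ju_k.\tag{3.6}$$

Let $n_j=J^j(1,0)^{\mathsf T}$. At the node $c_j^-$ keep only the component along $n_{j-1}$, and at $c_j^+$ keep only the component along $n_j$. These rules agree where two cells touch.

Let $K(t)$ be the resulting principal submatrix of the matrix in (3.6). It has at most three nonzero entries in each row. By (3.5),

$$K(t)=K_0+f(t)K_1,\qquad K_i^{\mathsf T}=-K_i,\qquad\|K_0\|\le\Lambda,\quad\|K_1\|\le\Lambda/2.$$

For $j<N$, let $E_j$ consist of the vectors supported in $x\le c_{j+1}^-$. Let $E_N$ consist of those supported in $x\le c_N^+$.

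**Lemma 3.6.** *The spaces $E_0\subset\dots\subset E_N$ confine $K$.*

*Proof.* Fix $B\in\mathcal B$ and a cell $j$. Take the coordinates of $E_{j-1}$ as the first group, and those at the interior nodes of the cell as the second. Then $B_{31}=0$.

The block $B_{22}$ is a complex linear combination of two matrices: the central difference matrix tensored with $I_2$, and $\operatorname{diag}(b_j(x_k))\otimes J$. Both are skew-symmetric and commute with $I\otimes J$. Both change sign under conjugation by the matrix $F$ that reverses the order of the nodes. Hence

$$FB_{22}^dF=(B_{22}^d)^{\mathsf T}.$$

Let $Z_d$ be the $2\times2$ block of $B_{22}^d$ that leads from the first interior node to the last. The last identity gives $Z_d=Z_d^{\mathsf T}$, and $Z_d$ commutes with $J$. Therefore $Z_d$ is a multiple of $I_2$.

Only one component is kept at each end of the cell. So the only entry of $B_{32}B_{22}^dB_{21}$ that can be nonzero is a multiple of $n_j^{\mathsf T}Z_dn_{j-1}$. This vanishes because $n_j^{\mathsf T}n_{j-1}=0$. Apply Lemma 2.1. ∎

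The true evolution behaves differently. By (3.4), each cell turns a passing pulse through almost a right angle, which is what it needs to enter the next cell.

**Lemma 3.7.** *Let $\Lambda^{-5/8}\le\delta\le\Lambda^{-1/2}$. There is a vector function $\mathbf u(t)$, supported at the nodes with $|x_k-t|<\delta$, such that $\mathbf u(0)\neq0$ and*

$$\|\mathbf u'-K\mathbf u\|\le C\big(\|f''\|_\infty\Lambda^{1/2}\delta+\Lambda^{-2}\delta^{-3}\big)\|\mathbf u(0)\|,\qquad0\le t\le1.$$

*If $f(t)=t$, then also $\|\mathbf u^{(p)}(t)\|\le C\delta^{-p}\|\mathbf u(0)\|$ for $p=1,2$.*

*Proof.* In the strip $|x-t|\le\delta$, define

$$F_j(x,t)=\int_0^tV_j(s+x-t,s)\,ds,\qquad\Phi(x,t)=\frac\pi2\sum_j\frac{F_j(x,t)}{\Theta_j(x-t)}.$$

The denominators exceed $1$ by (3.5). Fix a smooth $\chi\not\equiv0$ supported in $(-1,1)$, and put

$$u(x,t)=\chi\Big(\frac{x-t}\delta\Big)\,\mathrm e^{\Phi(x,t)J}n_0.$$

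We have $F_j=0$ for $x\le c_j^-$, and $F_j=\Theta_j(x-t)$ for $x\ge c_j^+$. Thus $\Phi=(j-1)\pi/2$ at $c_j^-$ and $\Phi=j\pi/2$ at $c_j^+$. The deleted components of $u$ therefore vanish exactly. Let $\mathbf u(t)$ collect the remaining components of the values $u(x_k,t)$.

In the strip, $V_j(x,t)\ne0$ implies $|t-c_j|\le C\Lambda^{-1/2}$, so $|V|\le C\Lambda^{1/2}$. In the integrals defining $F_j$ and $\Theta_j$, every derivative in $x$ or $\theta$ falls on $b_j$ and costs a factor $C\Lambda^{1/2}$. These integrals extend over an interval of length at most $C\Lambda^{-1/2}$. Hence

$$|\partial_x^pF_j|+|\Theta_j^{(p)}|\le C\Lambda^{p/2}\qquad(0\le p\le3).$$

Near any point, at most one term of $\Phi$ is nonconstant. It follows that $|\partial_x^pu|\le C\delta^{-p}$ for $p\le3$.

Since $(\partial_t+\partial_x)F_j=V_j$, in cell $j$ we have

$$u_t+u_x-VJu=\Big(\frac{\pi}{2\Theta_j(x-t)}-1\Big)V_jJu.$$

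By (3.5) this is at most $C\|f''\|_\infty\Lambda^{1/2}\delta$ in size, and outside the cells the left side vanishes. Replacing $u_x$ by the central difference adds at most $Ch_x^2\delta^{-3}$. The residual is supported on $O(\delta/h_x)$ nodes, while $\|\mathbf u(0)\|^2\asymp\delta/h_x$. This proves the first estimate.

If $f(t)=t$, then $u_t=-u_x+VJu$ exactly, and $|V_t|+|V_x|\le C\Lambda$ in the strip. Differentiating this equation gives $|\partial_t^pu|\le C\delta^{-p}$ for $p=1,2$, and hence the second estimate. ∎

**Theorem 3.8.** *Let $f\in C^2[0,1]$ be nonconstant with $|f|\le1$, let $0<\varepsilon<1$, and put*

$$\mathcal I(f)=\int_0^1\sqrt{|f'(t)|}\,dt.$$

*For the class of all $K(t)=K_0+f(t)K_1$ with skew-symmetric $K_0,K_1$ of norm at most $\Lambda$,*

$$\tfrac14\,\mathcal I(f)\le\liminf_{\Lambda\to\infty}\frac{R(\varepsilon)}{\sqrt\Lambda}\le\limsup_{\Lambda\to\infty}\frac{R(\varepsilon)}{\sqrt\Lambda}\le3\,\mathcal I(f).$$

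*Proof.* For the lower bound, take $\delta=\Lambda^{-5/8}$ in Lemma 3.7 and put $y_0=\mathbf u(0)\in E_0$. The propagator is orthogonal, so Duhamel's formula gives

$$\|y(t)-\mathbf u(t)\|\le C\Lambda^{-1/8}\|y_0\|.$$

For $t\ge c_N^++\delta$, the vector $\mathbf u(t)$ is orthogonal to $E_N$. Since $\|y(t)\|=\|y_0\|$, we obtain

$$\operatorname{dist}(y(t),E_N)\ge(1-C\Lambda^{-1/8})\|y_0\|\qquad(c_N^++\delta\le t\le1).\tag{3.7}$$

By Lemma 3.6, $W_N\subset E_N$, so $R(\varepsilon)>N$ for large $\Lambda$. The sum in (3.3) can be made arbitrarily close to $\mathcal I(f)$, by choosing the $I_\nu$ and $m_\nu$ as for a lower Riemann sum.

For the upper bound, fix $\eta>0$ and put $\mathcal I_\eta=\int_0^1\sqrt{|f'|+\eta}\,dt$. Choose $N$ windows that each carry the share $\mathcal I_\eta/N$ of this integral. Their lengths tend to zero as $N$ grows. For large $N$, each window $I$ therefore satisfies $\max_I|f'|\le\min_I|f'|+\eta$, and hence

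$$|I|^2\max_I|f'|\le(\mathcal I_\eta/N)^2.$$

It follows that $\int_0^1\|K-\widetilde K\|\,dt\le\Lambda\mathcal I_\eta^2/(4N)$. Lemma 3.4 with $r=\lceil3\mathcal I_\eta\sqrt\Lambda\rceil$ gives $\operatorname{err}_r\le(2\mathrm e/9)^{r/4}$, which tends to zero. Now let $\eta\to0$. ∎

## 4. Examples

The following applications are analytical, and no numerical experiments are reported. In the first two we use the construction of Section 3.4 with $f(t)=t$, the single interval $I_1=[\frac14,\frac34]$ and $m_1=1$. Then $N=(\frac18+o(1))\sqrt\Lambda$ and $\|K(t)\|\le\Lambda$.

### Example 1: GMRES for the Sinc-Nyström system

**Corollary 4.1.** *For large $\Lambda$ there is a skew-symmetric problem with $K(t)=K_0+tK_1$ and $\|K_i\|\le\Lambda$ that has the following property. Apply GMRES to (2.1) from a zero initial guess, with any $m$ and any invertible right preconditioner of the form (2.2). For $k\le\sqrt\Lambda/17$, the $k$th iterate differs from $y(t)$ by at least $(1-C\Lambda^{-1/8})\|y_0\|$ at every Sinc point $t\ge\frac45$.*

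*Proof.* The iterate is $\mathcal P^{-1}q(\mathcal A\mathcal P^{-1})(e_m\otimes y_0)$ for a polynomial $q$ of degree less than $k$. It lies in $\mathbb C^m\otimes W_{2k}\subset\mathbb C^m\otimes E_N$. Apply (3.7). ∎

Thus no choice of $\omega$ or $\widehat D$ makes the NKPA preconditioner robust on this class. Neither does another time discretization, since the proof did not use the entries of $I^{(-1)}D$.

### Example 2: the second-order wave equation

Write $y''+L(t)y=0$ as a first-order system for $(y,y')$, with coefficient $\begin{bmatrix}0&I\\-L(t)&0\end{bmatrix}$. Measure errors in the energy norm $\|(y,p)\|_*^2=y^*L(0)y+\|p\|^2$.

**Theorem 4.2.** *Consider the class of real symmetric $C^1$ matrices with $0\prec L(t)\preceq\Omega^2I$ and $-L\preceq L'\preceq L$. For large $\Omega$ and $0<\varepsilon\le\frac12$,*

$$c\sqrt\Omega\le R(\varepsilon)\le C\big(\sqrt\Omega+\ln(1/\varepsilon)\big),$$

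*with absolute constants $c,C>0$. The lower bound holds for an $L$ that is affine in $t$ and has at most four nonzero entries in each row.*

*Proof.* The hypothesis gives $L(t)\preceq\mathrm e^{|t-s|}L(s)$. The energy $y^*L(t)y+\|y'\|^2$ grows by at most a factor $\mathrm e$ on $[0,1]$. The same holds for the piecewise frozen problem with its frozen energy, which changes only between windows. Both propagators therefore have norm at most $C_0=\mathrm e^{3/2}$ in $\|\cdot\|_*$. Moreover,

$$\|(L(t)-L(s))y\|\le\mathrm e\,\Omega\,|t-s|\,\|L(0)^{1/2}y\|.$$

Lemma 3.4 with equal windows and $\Gamma=\mathrm e\Omega$ gives the upper bound.

For the lower bound, take $K$ as above, and take $\mathbf u$ from Lemma 3.7 with $\delta=\Lambda^{-1/2}$. Let $Z$ be diagonal, with the entry $(-\mathrm i)^{k+l}$ at component $l\in\{1,2\}$ of node $k$. Every nonzero entry of $K$ joins two indices whose values of $k+l$ differ by one. Hence $H=\mathrm iZ^*KZ$ is real symmetric.

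For a large constant $\sigma\ge4$, put

$$\mu=\sigma\Lambda,\qquad L(t)=\mu^2I+2\mu H(t),\qquad\Omega=\sqrt2\,\mu.$$

Then $\|L-\mu^2I\|\le2\mu^2/\sigma$ and $\|L'\|\le\mu^2/\sigma$, so $L$ belongs to the class. Any linear combination of the first-order coefficients has blocks that are polynomials in a single matrix $Z^*BZ$, where $B$ is in the span of the $K(t)$. The same is true of its powers. By Lemma 3.6, the spaces $E_j\times E_j$ confine the first-order system.

Put $w=Z^*\mathbf u$ and $Y=\mathrm e^{-\mathrm i\mu t}w$. Then

$$Y''+LY=\mathrm e^{-\mathrm i\mu t}\big(w''-2\mathrm i\mu\,Z^*(\mathbf u'-K\mathbf u)\big).$$

By Lemma 3.7, the right side has norm at most $C\mu(\sigma^{-1}+\Lambda^{-1/2})\|w(0)\|$, with $C$ independent of $\sigma$.

Up to a factor $1+O(1/\sigma)$, the energy norm equals $(\mu^2\|y\|^2+\|p\|^2)^{1/2}$. In the latter norm, $(Y,Y')$ has size $(\sqrt2+o(1))\mu\|w(0)\|$ at all times. It starts in $E_0\times E_0$, and at $t=1$ it is orthogonal to $E_N\times E_N$. Duhamel's formula now shows that the exact solution with the same initial data has

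$$\operatorname{err}_N\ge1-C/\sigma-o(1).$$

Fix $\sigma$ so that this exceeds $\frac12$ for large $\Lambda$. Since $N\asymp\sqrt\Omega$, the proof is complete. ∎

The hard matrix $L$ is a three-point discretization of $-2\sigma\partial_x^2$ plus a symmetric $2\times2$ potential, with one component pinned at each cell endpoint.

### Example 3: a fully discrete method

Up to a logarithm, the rate $\sqrt\Lambda$ is attained by the standard $\alpha$-circulant method on short windows. The estimate below is of the type in [4, 11].

Let $K$ be skew-symmetric and $\Lambda$-Lipschitz. Apply the implicit midpoint rule with $m$ steps of size $\tau$ on a window of length $w=m\tau$, starting from $y_{\rm in}$. Let $K_i$ be the midpoint values and $\overline K$ their mean. Iterate

$$y_i^k-y_{i-1}^k=\tfrac\tau2\overline K(y_i^k+y_{i-1}^k)+\tfrac\tau2(K_i-\overline K)(y_i^{k-1}+y_{i-1}^{k-1}),\qquad y_0^k=y_{\rm in}+\alpha(y_m^k-y_m^{k-1}).$$

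The time matrices are $\alpha$-circulant. A scaled Fourier matrix of condition number below $1/\alpha$ diagonalizes them and leaves $m$ independent shifted solves.

Let $d_k$ be the largest error of iterate $k$ over the window. The matrix $(I-\frac\tau2\overline K)^{-1}$ is a contraction, and its product with $I+\frac\tau2\overline K$ is orthogonal. Hence

$$d_k\le\alpha(d_k+d_{k-1})+\Lambda w^2d_{k-1}.$$

For $\alpha=\frac18$ and $\Lambda w^2\le\frac14$ this gives $d_k\le\frac37d_{k-1}$.

Use $\lceil2\sqrt\Lambda\rceil$ windows in sequence, each from a zero initial guess. The midpoint rule preserves the norm, so a relative error $\eta$ in each of $N$ windows accumulates to at most $(1+\eta)^N-1$. For $\Lambda\ge1$ and $\varepsilon\le\frac12$, the discrete solution is therefore obtained to relative accuracy $\varepsilon$ in $O(\sqrt\Lambda\ln(\Lambda/\varepsilon))$ rounds. Each time step takes part in $O(\ln(\Lambda/\varepsilon))$ solves, and every diagonalization has condition number below $8$.

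## 5. Conclusion

For methods built from shifted solves, one Kronecker term costs one round. In skew-symmetric problems, a second term raises the worst-case cost to the square root of the stiffness, even when it is linear in time. Freezing the coefficient on short windows attains this rate. For symmetric dissipative Lipschitz coefficients of unrestricted contrast, the exponent is one third.

Three questions remain open here. The first is whether the logarithm in Theorem 3.3 can be removed at fixed accuracy. The second is whether Proposition 2.2 extends to randomized algorithms. The third is how many rounds are needed for a wave equation whose coefficients are smooth in space and fixed under mesh refinement.
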